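\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\clip}{\operatorname{clip}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\title{\textbf{VERSE: Constant-Factor Optimal Stopping with\\[2pt]
Perishable Evidence, and the Hardness of Ageing Contacts}}
\author{Claude}
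\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A learner that meets its peers only briefly must divide its time among noisy,
costly probes before committing to a model exchange. Meanwhile links fail, old
measurements lose value, and new peers appear. The exact dynamic program is
exponential in the number of peers. This paper studies when an efficient policy can
compete with it. We prove: (i) if link lifetimes are memoryless, with arbitrary
peer-specific hazards, and one peer can be fully probed in half the episode, then
a deterministic polynomial-time policy earns at least $1/6$ of the fully adaptive
optimum, net of costs, for arbitrary finite evidence processes, arbitrary
staleness penalties, and any stationary marked arrival stream; (ii) if the link
hazard may rise once by a factor $1+\xi$, for any fixed $\xi>0$, or if the
condition on the deadline is dropped, then the optimum for $N$ peers is NP-hard to
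approximate within $N^{1-\varepsilon}$; and (iii) for arbitrary arrival and
lifetime laws, a factor logarithmic in the per-peer probe cap is attainable
against every policy whose costs are at most a fixed fraction below one of its
gross value. The policy in (i), \textbf{VERSE} (\emph{Visit-once Evidence
gathering with Reservation prices for Selection and Exchange}), examines one peer
at a time, never returns to a peer, and is computed from single-peer stopping
problems alone.
\end{abstract}

% ==================================================================== section 1
\section{Introduction}
\label{sec:intro}

In decentralised federated learning a device improves its model by exchanging it
with peers, and it has to choose those peers itself. It can test a candidate with
cheap probes, but a probe is noisy, so several are usually needed. In a mobile
network the time spent on one candidate is taken from all the others, whose links
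may fail and whose earlier measurements grow stale.

\citet{anagnostopoulos2026} formulated this decision as an optimal-stopping
problem with \emph{perishable evidence}, in which the receiver may probe, wait, or
exchange, and proposed the one-step rule PROSE. Its analysis concerns a
probe-versus-stop subproblem that is assumed to be monotone. This leaves open the
question behind the proposal: \emph{can a lightweight reservation-value policy be
guaranteed to compete with the full dynamic program?}

Search theory does not yet answer it. Good policies are known for repeated costly
inspection when nothing perishes, and for perishable alternatives when one
inspection reveals everything. With both features present, the optimal policy may
interleave many half-finished investigations. The objective is also a difference
of value and cost, so a policy that pays for the same probes as the optimum and
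misses a small share of the resulting exchanges can lose the entire surplus.

\paragraph{Contribution and scope.}
We show that the answer is positive for memoryless contacts and that it changes
abruptly when contacts age. Our contributions are the following.
\begin{enumerate}
\item \textbf{A constant-factor policy.} Under memoryless links and stationary
arrivals, VERSE earns at least one sixth of the optimal net value
(\Cref{thm:main}). The constant does not depend on the number of peers, their
hazards, the arrival rate, the noise, the costs, or the staleness penalty. No
monotone regime is assumed. The deadline must be at least twice the per-peer probe
cap.
\item \textbf{Hardness just outside these hypotheses.} The problem becomes NP-hard
to approximate within $N^{1-\varepsilon}$ if the hazard may increase by an
arbitrarily small fixed factor, or if the deadline is unrestricted
(\Cref{thm:hard}). The second case is the classical multi-stage Pandora's box
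problem, which has an exact index solution, with a bound added on the total number
of inspections.
\item \textbf{Arbitrary mobility under a cost margin.} This hardness requires costs
to consume nearly all of the gross value. Given a fixed margin, a logarithmic
factor is attainable for all arrival and lifetime laws (\Cref{thm:margin}). The
underlying scheduling guarantee extends to compatibility that drifts as a hidden
Gaussian process (\Cref{prop:gauss}).
\end{enumerate}
\Cref{sec:limits} treats delay prices, several exchanges, and bandits with mortal
arms. The only non-elementary result we use without proof is the
inapproximability of the independence number.

% ==================================================================== section 2
\section{Related Work}
\label{sec:related}

\paragraph{Costly search without perishing.}
Index rules are optimal for one inspection per alternative \citep{weitzman1979}
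and for Markov chains of obligatory inspections \citep{gittins1979,dumitriu2003}.
When each alternative is a Markov decision process, \citet{bowers2025} obtain
$1/2-\varepsilon$ of the optimum by visiting the alternatives one at a time, and
\citet{chawla2025} obtain $1-1/e$. In these models an unattended alternative stays
as it is.

\paragraph{Search with deadlines and disappearing alternatives.}
\citet{amanatidis2025} give a $21.3$-approximation for time-dependent boxes, and
\citet{qin2026} obtain half of the optimum under known deadlines. \citet{brown2024}
let alternatives disappear at random and obtain $1-1/e$ under an ordering condition
on their types. \citet{kishore2026} obtains $1/2$ without that condition when all
boxes disappear at a common rate. These are the closest earlier results, and in all
of them a box is inspected once. Several have better constants than ours in their
own settings. To our knowledge, no constant factor was known for multi-stage costly
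inspection of alternatives that disappear.

\paragraph{Stochastic scheduling and bandits.}
Constant factors are known for serving impatient customers \citep{cygan2013} and
for finite-horizon Markovian bandits with non-negative rewards
\citep{gupta2011,ma2018}. \Cref{thm:hard} shows how much inspection costs change
the finite-horizon picture.

\paragraph{Borrowed techniques.}
Our backward price recursion follows the local-ratio method \citep{barnoy2001} and
the value-function approximation of \citet{ma2020}. Truncated durations come from
the stochastic knapsack problem \citep{dean2008}. Extracting a single-peer rule by
simulating the other peers is standard \citep{guha2007,bowers2025}.
\citet{gupta2011} used rare, long branches to show the benefit of preemption, and
we use such branches to encode deadlines. \Cref{sec:margin} rounds the relaxation
of \citet{whittle1988} by following virtual single-arm policies, in the spirit of
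\citet{gupta2011} and \citet{hong2023}. The main new step is to split a memoryless
lifetime into a probing clock and an idle clock. Conditioning on the idle clock
turns any interleaved policy into uninterrupted sessions without separating costs
from rewards.

% ==================================================================== section 3
\section{The Selection Problem with Perishable Evidence}
\label{sec:model}

\subsection{Episodes and actions}
We take the duration of a probe as the unit of time. Slot $s$ runs from time $s-1$
to time $s$, and the deadline is $H\ge1$. At any time $t\le H$ the receiver may end
the episode, either by exchanging with a reachable peer or by taking the fallback,
whose value we normalise to zero. If $t<H$ it may instead spend the next slot
probing one reachable peer or waiting. Its payoff is the value of the exchange
minus all probing costs.

We write $\Val(\pi)$ for the expected payoff of a policy $\pi$, and $\OPT$ for the
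supremum over all randomised, history-dependent policies. A policy knows the model
and observes every arrival and every link failure.

\subsection{Noisy, ageing evidence}
The evidence about a peer is described by a finite Markov decision process. It
starts at a root state and moves only when the peer is probed. In state $x$, a
probe of kind $a$ costs $c(x,a)\ge0$ and leads to an observed state drawn from
$P(\cdot\mid x,a)$. The state records the number $n$ of probes made, and
$n\le n_{\max}$. Different peers are independent.

A probe made in slot $s$ has age $t-s$ at time $t$. An exchange in state $x$, with
probe ages $a_1>\dots>a_n$, is worth $v(x;a_1,\dots,a_n)\in\mathbb R$. This
function is arbitrary, except that it is non-increasing in each age. It is
therefore at most the \emph{fresh value}
\begin{equation}
v(x)=v(x;\,n-1,\dots,1,0),
\label{eq:fresh}
\end{equation}
which is obtained when the probes are consecutive and the exchange follows at once.
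An exchange is allowed in every state, including the root.

For example, take binary scores with any prior on their mean, and let $x$ consist
of $n$ and the empirical mean $\widehat\mu$. The certified value of
\citet{anagnostopoulos2026},
\begin{equation}
S(\tau_e)\,\clip\bigl(\widehat\mu-r_n-\nu\bar a,\,0,\,1\bigr)-c_e,
\label{eq:certified}
\end{equation}
is of this form. Here $S(\tau_e)$ is the probability that the transfer completes,
$r_n$ is a confidence radius, $\nu$ is a drift envelope, $\bar a$ is the mean age,
and $c_e$ is the exchange cost. Posterior expected values are also of this form.

\subsection{Transient contacts}
The \emph{type} of a peer consists of its evidence process, its value function, and
a survival probability $\beta\in[0,1]$. At time $0$ there are $N$ reachable peers
of known types. A peer whose link fails is lost. If this happens during a probe,
the cost is still paid.

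\begin{assumption}[Memoryless mobility]
\label{ass:memoryless}
In every slot the link to peer $j$ survives with probability $\beta_j$,
independently of everything else. At the end of every slot, independently, one new
peer arrives with probability $\lambda$. Its type is drawn from a finitely
supported law $F$ and is observed.
\end{assumption}

This is the discrete-time form of exponential lifetimes and marked-Poisson
arrivals.

\begin{assumption}[Room for one investigation]
\label{ass:room}
The probe cap satisfies $n_{\max}\le H/2$.
\end{assumption}

Running times are measured in $N$, $H$, and the size of the evidence processes with
their fresh values.

% ==================================================================== section 4
\section{Session Prices and the Induced Policy}
\label{sec:policy}

\subsection{Sessions and offers}
We treat present and future peers alike. A \emph{source} is either one of the $N$
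initial peers or one of $H$ identical \emph{waiting sources}.

\begin{definition}[Session]
A session with a peer is an adaptive rule that starts at the root, probes the peer
in consecutive slots, and ends with an exchange, with abandonment, or with failure
of the link. A session with a waiting source waits for one slot and then, if a peer
has just arrived, runs a session with it. Every source also has the empty session,
which does nothing. We write $L$ for the number of slots a session uses,
$A\in\{0,1\}$ for the indicator of an exchange, and $G$ for its net payoff.
\end{definition}

Let $D=H-n_{\max}$, so that $H\le2D$. A session started at a time $t<D$ ends by the
deadline. An \emph{offer} is a pair $(j,d)$, read as an opportunity to visit source
$j$ at some time $t<d$. We first list all pairs $(j,d)$ with $j$ an initial peer
and $1\le d\le D$, in order of increasing $d$. We then append one pair $(j,D)$ for
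each waiting source. Denote the list by $(j_k,d_k)$, $k=1,\dots,K$. Put
$\beta_j=1$ for waiting sources, and let
\[
b_k=\beta_{j_k}^{\,d_k-1}\qquad(\text{with }0^0=1).
\]

\subsection{The price recursion}
For $k=K,K-1,\dots,1$ define
\begin{align}
\Gamma_k(L,A)&=\sum_{l>k}\delta_l\Bigl(A+\frac{\min\{L,d_l\}}{d_l}\Bigr),
\label{eq:charge}\\
U_k&=\max_{\text{sessions with }j_k}\E\bigl[G-\Gamma_k(L,A)\bigr],
\label{eq:surplus}\\
\delta_k&=\bigl[b_kU_k-u_k\bigr]_+,\qquad\text{where}\quad
u_k=\sum_{l>k:\ j_l=j_k}\delta_l .
\label{eq:delta}
\end{align}
Let $\sigma_k$ be a session attaining \eqref{eq:surplus}, and put
$\Delta=\sum_k\delta_k$. The empty session shows that $U_k\ge0$.

The charge $\Gamma_k$ prices the harm that a session does to later offers. An
exchange forfeits all of them, so it pays the reservation value
$\sum_{l>k}\delta_l$. Each slot uses a share $1/d_l$ of the time available to offer
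$l$. The term $u_k$ is the price of not keeping the same peer for later. Problem
\eqref{eq:surplus} involves a single peer and is solved by backward induction on
its evidence process. The whole recursion consists of at most $(N+1)H$ such
problems.

\begin{algorithm}[t]
\caption{VERSE decision episode}
\label{alg:verse}
\begin{algorithmic}[1]
\Require types of the initial peers, arrival law $(\lambda,F)$, deadline $H$
\State Compute $(\delta_k,\sigma_k)$ for $k=K,\dots,1$ from \eqref{eq:charge}--\eqref{eq:delta}
\For{$k=1,\dots,K$}
  \If{$\delta_k>0$, source $j_k$ is unvisited, and the current time is less than $d_k$}
     \State Mark $j_k$ as visited
     \If{$j_k$ is a waiting source or is still reachable}
        \State Run $\sigma_k$; if it exchanges, end the episode
     \EndIf
  \EndIf
\EndFor
\State Take the fallback
\end{algorithmic}
\end{algorithm}

% ==================================================================== section 5
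\section{Constant-Factor Optimality}
\label{sec:main}

We show that $\Delta$ is a lower bound on the value of \Cref{alg:verse} and that
$6\Delta$ is an upper bound on the value of every policy.
\Cref{ass:memoryless,ass:room} are in force throughout the section.

\subsection{The value secured by the prices}

\begin{lemma}[Guaranteed value]
\label{lem:lower}
$\Val(\mathrm{VERSE})\ge\Delta$.
\end{lemma}
\begin{proof}
Just before offer $k$ is considered, at time $t$, define
\[
\Phi_k=\sum_{l\ge k}\delta_l\,\mathbf 1\{j_l\text{ is unvisited}\}\,
\Bigl[1-\frac{t}{d_l}\Bigr]_+ ,
\]
and put $\Phi_k=0$ if an exchange has already occurred. Then $\Phi_1=\Delta$ and
$\Phi_{K+1}=0$. Let $g_k$ be the payoff collected at offer $k$. It suffices to show
that $g_k+\Phi_{k+1}-\Phi_k$ has non-negative expectation given the results of the
earlier visits.

If offer $k$ is skipped, its term in $\Phi_k$ is zero, so $g_k=0$ and
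$\Phi_{k+1}=\Phi_k$. Otherwise $t\le d_k-1$ and $\delta_k=b_kU_k-u_k$. Removing the
term $l=k$ lowers the potential by at most $\delta_k$, and marking $j_k$ lowers it
by at most a further $u_k$.

The earlier visits are independent of the link to $j_k$. Hence the session is run
with conditional probability $\beta_{j_k}^t\ge b_k$, and by memorylessness it then
has the law used in \eqref{eq:surplus}. Its $L$ slots reduce each factor
$[1-t/d_l]_+$ by at most $\min\{L,d_l\}/d_l$, and an exchange removes at most
$\sum_{l>k}\delta_l$. So the session lowers the potential by at most
$\Gamma_k(L,A)$. Since $U_k\ge0$, the conditional expectation is at least
$b_kU_k-u_k-\delta_k=0$.
\end{proof}

\subsection{From an adaptive policy to sessions}
Fix an arbitrary policy $\pi$. We generate its episode from independent random
seeds, two sequences for each peer. The $r$-th \emph{probe seed} determines whether
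the link survives the $r$-th probe of that peer, and the answer. The $r$-th
\emph{idle seed} determines whether the link survives the $r$-th slot in which the
peer is present but not probed. By \Cref{ass:memoryless} this produces the correct
law. We identify the $s$-th waiting source with the possible arrival at time $s$,
and count the seed that determines this arrival and its type among the probe seeds
of that source.

For an initial peer $j$, let $I_j\in\{0,1,\dots,\infty\}$ be the number of its idle
seeds that precede the first failure. Thus $\Prb(I_j\ge i)=\beta_j^i$. Assign to
$j$ the offer $k(j)$ given by the pair
\begin{equation}
\bigl(j,\,d(j)\bigr),\qquad d(j)=\min\bigl\{\lfloor I_j/2\rfloor+1,\ D\bigr\}.
\label{eq:label}
\end{equation}
For a waiting source, $k(j)$ is its only offer.

Let $G_j$ be the net payoff that $\pi$ obtains from source $j$, so that
$\Val(\pi)=\sum_j\E[G_j]$. Let $A_j$ indicate an exchange with $j$. Let $L_j$ be
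the number of probes of $j$, increased by one if $j$ is the $s$-th waiting source
and the episode includes slot $s$. Finally put $\Delta_j=\sum_{l:j_l=j}\delta_l$.

\begin{lemma}[Surplus of one source]
\label{lem:extract}
The quantity $\E\bigl[G_j-\Gamma_{k(j)}(L_j,A_j)\bigr]$ is at most $2\Delta_j$ for
an initial peer, and at most $\Delta_j$ for a waiting source.
\end{lemma}
\begin{proof}
Let $\omega$ consist of the private randomness of $\pi$ and all seeds other than
the probe seeds of $j$. It determines $k(j)$ and is independent of those probe
seeds. Given $\omega$, the run of $\pi$ up to its next action on $j$ is determined
by what the probe seeds of $j$ have revealed so far.

Define a session that simulates this run internally and performs only the actions
on $j$, without pauses. It abandons $j$ when the simulation shows that $\pi$ will
not act on $j$ again. For the $s$-th waiting source, the session is empty if $\pi$
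ends before slot $s$, which $\omega$ determines. Otherwise it begins with its
waiting slot.

This session has length $L_j$ and exchange indicator $A_j$. It pays exactly the
costs that $\pi$ pays on $j$, and by \eqref{eq:fresh} its exchange is worth at least
as much. Therefore
\[
\E\bigl[G_j-\Gamma_{k(j)}(L_j,A_j)\bigm|\omega\bigr]\le U_{k(j)} .
\]
For a waiting source, $U_{k(j)}=\delta_{k(j)}=\Delta_j$. For an initial peer with
$\beta_j=\beta$, \eqref{eq:label} gives $\Prb(d(j)=d)=y_d\,\beta^{d-1}$, where
$y_d=\beta^{d-1}(1-\beta^2)$ for $d<D$ and $y_D=\beta^{D-1}$. By \eqref{eq:delta},
every offer $k$ of $j$ satisfies $b_kU_k\le\delta_k+u_k\le\Delta_j$. Hence
\[
\E[U_{k(j)}]\le\Delta_j\sum_{d=1}^{D}y_d
=\Delta_j\bigl[(1+\beta)(1-\beta^{D-1})+\beta^{D-1}\bigr]\le2\Delta_j .\qedhere
\]
\end{proof}

Let $\Delta^{\mathrm P}$ and $\Delta^{\mathrm W}$ be the sums of $\Delta_j$ over the
initial peers and over the waiting sources, respectively.

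\begin{lemma}[Total charge]
\label{lem:charge}
On every run of $\pi$,
$\ \sum_j\Gamma_{k(j)}(L_j,A_j)\le4\Delta^{\mathrm P}+5\Delta^{\mathrm W}$.
\end{lemma}
\begin{proof}
By \eqref{eq:charge}, the coefficient of $\delta_l$ in the sum is
\[
\sum_{j:\,k(j)<l}A_j+\frac{1}{d_l}\sum_{j:\,k(j)<l}\min\{L_j,d_l\}.
\]
The first term is at most $1$. We show that the second is at most $3$ when $l$
belongs to an initial peer, and at most $4$ otherwise.

Suppose that $l$ belongs to an initial peer and $d=d_l<D$. Every source with
$k(j)<l$ is then an initial peer with $d(j)\le d$, so $I_j\le2d-1$. If its $r$-th
probe is made in slot $s$, it has survived $s-r$ idle slots, so $s\le I_j+r$. Thus
its first $\min\{L_j,d\}$ probes all lie in the first $3d$ slots. Each slot holds
one probe, and the second term is at most $3$.

If $l$ belongs to an initial peer and $d_l=D$, the lengths involved sum to at most
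$H\le2D$. If $l$ belongs to a waiting source, they count at most $H$ probes and $H$
waiting slots, and so sum to at most $4D$.
\end{proof}

\begin{theorem}[Constant-factor optimality]
\label{thm:main}
Under \Cref{ass:memoryless,ass:room}, VERSE is computable in polynomial time and
\[
\Val(\mathrm{VERSE})\ \ge\ \Delta\ \ge\ \frac{\OPT}{6}.
\]
\end{theorem}
\begin{proof}
The running time was established in \Cref{sec:policy}, and the first inequality is
\Cref{lem:lower}. For every $\pi$, \Cref{lem:extract,lem:charge} give
\[
\Val(\pi)\le(2\Delta^{\mathrm P}+\Delta^{\mathrm W})
+(4\Delta^{\mathrm P}+5\Delta^{\mathrm W})=6\Delta .\qedhere
\]
\end{proof}

% ==================================================================== section 6
\section{Hardness under Deadlines and Ageing Contacts}
\label{sec:hard}

We now show that neither assumption can be removed. We use the theorem of
\citet{zuckerman2007}, which derandomises that of \citet{hastad1999}: for every
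$\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of an
$n$-vertex graph within $n^{1-\varepsilon}$.

\begin{theorem}[Inapproximability]
\label{thm:hard}
Fix $\varepsilon>0$ and a rational $\xi\in(0,1]$. It is NP-hard to approximate
$\OPT$ within a factor $N^{1-\varepsilon}$, even without arrivals and with a single
kind of probe, in each of the following settings.
\begin{enumerate}
\item[(a)] \emph{(Tight deadline.)} Links never fail and evidence never goes stale,
but only $n_{\max}\le H$ is assumed.
\item[(b)] \emph{(Ageing contacts.)} \Cref{ass:room} holds, but each link fails,
independently of the others, with probability $h$ per slot up to a given time and
with probability $(1+\xi)h$ per slot afterwards.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a graph with $n$ vertices and edges numbered $e=1,\dots,m$. Adding a vertex
adjacent to all others does not change $\alpha$, so we may assume that no vertex is
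isolated. Put
\begin{gather*}
p=\frac1{4n^6},\qquad \gamma=\frac{p}{n^2},\qquad \eta=\frac{\gamma}{64n},\qquad
X=16n,\\
B=(n+1)X+1,\qquad x_e=Be,\qquad t_e=2x_e-X-1 .
\end{gather*}
These numbers satisfy
\begin{equation}
t_e+X<2x_e,\qquad nX+x_e\le t_e,\qquad nX+x_e+x_{e'}\le t_{e'}\quad(e<e').
\label{eq:times}
\end{equation}
We construct an instance with $N=n$ and $\gamma\alpha/2\le\OPT\le\gamma\alpha$.

\emph{The peers.} There is one peer for each vertex $j$. Its first probe, which we
call \emph{opening} it, costs $C$, and all later probes are free. With probability
$\eta$ the opening leads to a branch that ends in an \emph{early prize}. Otherwise
nothing is learnt until the $X$-th probe. That probe reveals either a
\emph{scenario}, equal to each edge incident to $j$ with probability $p$, or a dead
end. In scenario $e$, the $x_e$-th probe leads with probability $\eta$ to a branch
that ends in a \emph{late prize}, and otherwise to a dead end. The late prize is
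worth $r_j/\eta$, where $r_j=(1+\gamma)/(p\deg j)$. All states other than prizes
have value zero. We draw each peer's scenario and its two prize coins in advance,
independently.

In setting (a), let $H=t_m$ and $C=2$. The early branch takes $H-X$ further probes,
and its prize is $1/\eta$. The late branch of scenario $e$ takes $H-t_e$ further
probes.

In setting (b), let $H=2t_m$ and $h=\eta/t_m$, and let the hazard rise after slot
$X$. Put $\kappa=\xi h/(1-h)$, so that $1-(1+\xi)h=(1-h)(1-\kappa)$, and let
$C=1+\gamma/(8n\kappa)$. The early branch takes $X-1$ further probes, and its prize
is $(C-1)/(\eta(1-h)^X)$. The late branch takes no further probes, but in scenario
$e$ its prize drops to zero once the age of the first probe exceeds $t_e$. Here
$n_{\max}=x_m\le H/2$.

Let $o(s)$ be the expected early prize, minus $C$, when a reachable peer is opened
in slot $s$ and an early branch is followed without pause. Pausing cannot increase
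it. In both settings
\begin{equation}
o(s)\le-1\ \ \text{for all }s,\qquad
o(s)\ge-1-\gamma/8\ \ \text{for }s\le n,\qquad
o(s)\le-1-\gamma\ \ \text{for }s>X .
\label{eq:opening}
\end{equation}
Indeed, in (a) we have $o(s)=-1$ for $s\le X$ and $o(s)=-2$ afterwards. In (b),
\[
o(s)=-1-(C-1)\bigl(1-(1-\kappa)^{\min\{s-1,X\}}\bigr),
\]
and \eqref{eq:opening} follows from $i\kappa/2\le1-(1-\kappa)^i\le i\kappa$, which
holds for $0\le i\le X$ because $\kappa X\le1$.

\emph{Upper bound.} Fix a policy, and let $S$ be the set of peers it opens in the
first $X$ slots. No scenario is seen before $S$ is determined, so the scenarios are
independent of $S$. Credit peer $j$ with $r_j$ if it is in a scenario $e$ and its
$x_e$-th probe is made early enough for the late prize to be attainable. The
expected payoff is at most the expected sum of the credits and the opening payoffs
$o(s)$.

Given that a peer is opened, its expected credit is at most $1+\gamma$. By
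\eqref{eq:opening}, peers opened after slot $X$ contribute at most zero, and the
peers of $S$ contribute at most $\gamma|S|$. Suppose that $S$ contains both ends of
an edge $e$. With probability $p^2$ both have scenario $e$. To be credited, each
then needs $x_e$ probes by slot $t_e+X$, and by \eqref{eq:times} one of them fails.
This lowers the bound by at least $p^2\min_jr_j\ge p/n=n\gamma$. So, given $S$, its
contribution is at most $\gamma|S|$ if $S$ is independent and at most zero
otherwise. Hence $\OPT\le\gamma\alpha$.

\emph{Lower bound.} Let $S$ be a maximum independent set. Open its peers in the
first $\alpha$ slots, and bring each to depth $X$ by slot $nX$. Their scenarios are
distinct edges. If at most two of them have a scenario, advance these in order of
increasing $e$. By \eqref{eq:times} each reaches depth $x_e$ by slot $t_e$, which is
early enough for its late prize. If more than two have a scenario, quit. Whenever a
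prize branch is found, follow it and exchange. Until then, quit if any link in $S$
fails.

The openings contribute at least $-\alpha(1+\gamma/8)$. Suppose that $j\in S$ has a
scenario and that its late coin succeeds. Its prize is collected unless one of the
following occurs: two other peers have scenarios, another prize coin succeeds, or a
link fails in the first $t_m$ slots. These events have conditional probabilities at
most $n^4p^2/2$, $2n\eta$, and $2n\eta$. The expected late prize of $j$ is therefore
at least
\[
(1+\gamma)\bigl(1-n^4p^2/2-4n\eta\bigr)\ge1+\gamma-\gamma/4-\gamma/8 .
\]
Hence $\OPT\ge\gamma\alpha/2$. The instance has polynomial size, and the factor $2$
is absorbed by decreasing $\varepsilon$.
\end{proof}

The exponent is best possible. By simulating the other peers, the best single peer
earns at least $\OPT/N$ on its own. All costs and prizes above, and $1/\gamma$, are
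polynomially bounded, so the value of a policy can be estimated by sampling. Thus,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy guarantees
$\OPT/N^{1-\varepsilon}$ in either setting.

% ==================================================================== section 7
\section{Arbitrary Mobility under a Cost Margin}
\label{sec:margin}

In the hard instances the surplus is a vanishing share of the gross value. We now
drop \Cref{ass:memoryless,ass:room} and show that this feature is essential.

There are $N$ independent peers. The type and the single contact interval of each
are drawn from an arbitrary known joint law, independently of the randomness in its
answers. Exchange values may also depend on the current time and on the arrival
time. An arrival stream is represented by one potential peer for each slot.

\subsection{Local rules and their scheduling}
A \emph{local rule} is a policy for one peer in isolation. Let $V_j$ and $C_j$ be the
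expected exchange value and expected cost of the rule for peer $j$. We consider only
rules that never exchange at a negative value, which loses nothing. A family of
local rules is \emph{feasible} if
\begin{equation}
\sum_j\Prb(\text{rule $j$ probes in slot $s$})\le1\quad\text{for all }s,\qquad
\sum_j\Prb(\text{rule $j$ exchanges})\le1 .
\label{eq:feasible}
\end{equation}

Given a feasible family, activate each peer independently with probability $\rho$.
Imagine each active rule running on time until it ends, and call its probes
\emph{requests}. The receiver answers a peer's requests in order, possibly late: the
$r$-th real probe has the same kind and the same answer as the $r$-th request.
Requests of a departed peer are cancelled. A peer is \emph{up to date} if all its
requests from completed slots have been answered. The earliest unanswered request of
a peer depends only on answers already received, so the receiver always knows it.

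Let $R_{js}$ indicate a request of $j$ in slot $s$, and define the counter
\[
z_{j0}=0,\qquad z_{js}=[z_{j,s-1}+2R_{js}-1]_+ .
\]
Then $z_{js}=0$ exactly when, for every $w$, peer $j$ made at most $w/2$ requests in
the $w$ slots ending with slot $s$. The scheduler keeps one token and acts as
follows.
\begin{enumerate}
\item If the token is free at the start of a slot, it goes to an up-to-date peer
that requests this slot, if there is one. It is released when that peer's counter
returns to zero.
\item If the holder requests the slot, it is probed. Otherwise the earliest
unanswered request of some peer is answered, if there is one.
\item If the rule of an up-to-date peer exchanges at the current time, so does the
receiver.
\end{enumerate}
For the analysis we let the schedule continue after an exchange. Call slot $s$
\emph{quiet for $j$} if, for every $w\ge1$, the other peers together make fewer than
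$w/2$ requests in the $w$ slots ending with slot $s$.

\begin{lemma}[Protection from a quiet start]
\label{lem:token}
If $z_{j,s-1}=0$, $R_{js}=1$, and $s$ is quiet for $j$, then $j$ receives the token
in slot $s$ and stays up to date until its counter returns to zero.
\end{lemma}
\begin{proof}
In the $w$ slots ending with slot $s-1$, peer $j$ made at most $w/2$ requests. So did
the other peers together, by quietness applied with $w+1$. Hence all counters are
zero and the token is free. The scheduler answers a request whenever one is waiting,
so the backlog after slot $s-1$ is at most the maximum over $w\ge0$ of the number of
requests in those $w$ slots minus $w$. This is zero, so $j$ is up to date. By
quietness with $w=1$, only $j$ requests slot $s$. It takes the token, and a holder is
always served on time.
\end{proof}

\begin{lemma}[Most slots are quiet]
\label{lem:quiet}
If $n_{\max}\ge1$ and $\rho\le1/8$, a given slot fails to be quiet for $j$ with
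probability at most $\rho\,(11+2\ln n_{\max})$.
\end{lemma}
\begin{proof}
Let $Y_i$ count the requests of the other peers in slot $s-i+1$, and let
$M_w=Y_1+\dots+Y_w$. By \eqref{eq:feasible}, $\E[Y_i]\le\rho$. Put $W=32n_{\max}$. If
$M_w\ge w/2$ for some $w\le W$, then $\sum_{i\le W}Y_i/i\ge1/2$. By Markov's
inequality this has probability at most $2\rho(1+\ln W)$.

If $M_w\ge w/2$ for some $w\in(\ell,2\ell]$, then $M_{2\ell}\ge\ell/2$. Now
$M_{2\ell}$ is a sum of independent terms in $[0,n_{\max}]$, one for each peer. Its
mean is at most $2\rho\ell\le\ell/4$ and its variance is at most
$2\rho\ell n_{\max}$. By Chebyshev's inequality the probability is at most
$32\rho n_{\max}/\ell$. Summing over $\ell=W,2W,4W,\dots$ adds $2\rho$, and
$4+2\ln32<11$.
\end{proof}

\begin{theorem}[Logarithmic factor under a margin]
\label{thm:margin}
Let $n_{\max}\ge1$, $\Lambda=12+2\ln n_{\max}$, $\theta\in(0,1]$, and
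$\rho=\theta/(2\Lambda)$. For every feasible family, the scheduler earns at least
\begin{equation}
\rho\sum_j\bigl[(1-\theta/2)V_j-C_j\bigr].
\label{eq:sched}
\end{equation}
With a family that maximises \eqref{eq:sched}, it earns at least
$\theta\,\Val(\pi)/(4\Lambda)$ for every policy $\pi$ whose expected cost is at most
$1-\theta$ times its expected exchange value.
\end{theorem}
\begin{proof}
The real probes of a peer form a prefix of its requests, so the expected cost is at
most $\rho\sum_jC_j$. Condition on the entire run of an active rule $j$ that
exchanges at time $t$. If it made any request, let $s$ be the last slot, up to and
including its final request, with $z_{j,s-1}=0$. Then $R_{js}=1$, and the counter is
positive from slot $s$ through the final request.

The other peers are independent of this conditioning. By \Cref{lem:quiet} and
\eqref{eq:feasible}, with probability at least $1-\Lambda\rho=1-\theta/2$, slot $s$
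is quiet for $j$ and no other active rule ever exchanges. Then $j$ is up to date at
time $t$, by \Cref{lem:token} or because it made no request, and the exchange takes
place. The real probes are no older than the requests, so the exchange is worth at
least its value under the rule. No exchange has negative value, and \eqref{eq:sched}
follows.

Now let $\pi$ have expected exchange value $V$ and expected cost $C\le(1-\theta)V$.
Running $\pi$ on one real peer and simulated copies of the others, and declining
negative exchanges, gives a feasible family with $\sum_jV_j\ge V$ and $\sum_jC_j=C$.
Since $\theta V\le V-C$, we have $(1-\theta/2)V-C\ge\Val(\pi)/2$.
\end{proof}

The maximising family is given by a linear program in the occupation measures of the
single-peer decision processes, coupled only by \eqref{eq:feasible}. For the value
\eqref{eq:certified} it has polynomial size, because only the sum of the ages has to
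be recorded.

\subsection{Compatibility that drifts}
So far drift has entered through the loss of value with age. The scheduler also
works when the quantity being measured moves.

\begin{proposition}[Gaussian drift]
\label{prop:gauss}
Suppose that each peer has a hidden compatibility $\mu_{t+1}=a\mu_t+\zeta_t$,
independent of its contact, with $0<a\le1$ and independent innovations
$\zeta_t\sim\mathcal N(0,\sigma^2)$. Let $\mu_0$ be Gaussian with variance $P_0>0$,
where $(1-a^2)P_0\le\sigma^2$. A probe in slot $t$ has a fixed cost and returns
$\mu_t$ plus independent $\mathcal N(0,r)$ noise, $r>0$. An exchange at time $t$ pays
an integrable function of $\mu_t$. Then \eqref{eq:sched} is attainable for every
feasible family, where the value of an exchange means its posterior expectation.
\end{proposition}
\begin{proof}
If a late probe returned the answer that the request would have received on time,
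the proof of \eqref{eq:sched} would apply unchanged. We show that the receiver can
simulate such answers, with the correct joint law with the current $\mu_t$.

A measurement maps the posterior variance $P$ to $f(P)=Pr/(P+r)$, and a time step
maps it to $g(P)=a^2P+\sigma^2$. Both maps are increasing and preserve the set
$\{P\ge0:g(P)\ge P\}$, which contains $P_0$. On this set
\[
f(g(P))\le\frac{g(P)\,r}{P+r}=a^2f(P)+\frac{\sigma^2r}{P+r}\le g(f(P)).
\]
So postponing a measurement by one slot does not increase any later variance. Moving
the measurements one at a time, last first, shows that the real answers leave a
variance for the current $\mu_t$ no larger than the same number of on-time answers
would.

Let $\mathcal N(m,P)$ be the posterior of the current $\mu_t$ computed from the
simulated answers as if they had been on time. Let $\mathcal N(m',P')$ be the true
posterior from the real answers. We maintain that, given the simulated history,
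$m'\sim\mathcal N(m,P-P')$. This holds initially, is preserved by time steps, and
implies that $\mu_t\sim\mathcal N(m,P)$ given that history.

A real probe produces a true posterior $\mathcal N(m'',P'')$, with
$m''\sim\mathcal N(m,P-P'')$ given the simulated history. The on-time answer would
leave a variance $P^+\in[P'',P]$. Draw $m^+-m$ from the conditional law of a standard
Brownian motion at time $P-P^+$, given that it equals $m''-m$ at time $P-P''$. Then
$m^+-m$ and $m''-m^+$ are independent centred Gaussians with variances $P-P^+$ and
$P^+-P''$. The posterior mean is an invertible affine function of the on-time
answer, so we report the answer that gives $m^+$. It has the correct conditional law,
and the invariant is restored.
\end{proof}

% ==================================================================== section 8
\section{Special Cases and Limits}
\label{sec:limits}

We return to \Cref{ass:memoryless,ass:room}.

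\begin{corollary}[Delay price]
\label{cor:delay}
Suppose that every elapsed slot costs a further $c_w\ge0$, and include this cost in
the payoff of each session. Without arrivals, VERSE earns at least $\OPT/6$. With
arrivals, it earns at least one sixth of the optimum for the delay price $2c_w$.
\end{corollary}
\begin{proof}
Every slot used by VERSE belongs to a session, so \Cref{lem:lower} is unchanged. If
$\pi$ runs for $T$ slots, the sessions in \Cref{lem:extract} contain at most $T$
probes and $T$ waiting slots. Without arrivals the waiting sources are omitted.
\end{proof}

\begin{corollary}[Several exchanges and mortal bandits]
\label{cor:many}
The factor $6$ also holds if up to $M$ exchanges with distinct peers are allowed,
with additive values, and if probes have payoffs of either sign. In particular, for
bandit superprocesses whose arms die at arm-specific rates and which have no exchange
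action, a polynomial-time policy earns at least $\OPT/5$.
\end{corollary}
\begin{proof}
The sign of the costs was not used in \Cref{sec:main}. Replace $A$ by $A/M$ in
\eqref{eq:charge}, end the episode at the $M$-th exchange, and multiply $\Phi_k$ by
the fraction of exchanges still unused. A session still lowers the potential by at
most its charge, and $\sum_jA_j/M\le1$ in \Cref{lem:charge}. Without exchanges that
term vanishes, which reduces the factor by one.
\end{proof}

% ==================================================================== section 9
\section{Discussion}
\label{sec:discussion}

An exponential contact model is usually adopted for convenience.
\Cref{thm:main,thm:hard} show that it also affects what can be computed. With
memoryless links, a peer that is still present is as good a prospect as it was at
the start, so one investigation can be finished before the next is begun. With
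ageing links, it can be profitable to begin many investigations at once, and choosing
a set that can all be completed is as hard as finding an independent set.

The guarantees have limits. They assume that the model is known and that peers are
independent. In \Cref{thm:main}, drift acts through the value of old evidence, as in
\eqref{eq:certified}, and not through the law of later answers. We treat the latter
only for Gaussian drift under a cost margin, and make no claim there about the time
needed to optimise the local rules. We do not know the best constant in
\Cref{thm:main}, or the best dependence on $n_{\max}$ in \Cref{thm:margin}.

% ==================================================================== section 10
\section{Conclusion}
\label{sec:conclusion}

When contacts are memoryless and the deadline leaves room for one investigation, a
policy that visits each peer once and stops against precomputed prices earns a sixth
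of the fully adaptive optimum, whatever the hazards, noise, costs, and staleness. If
contacts age even slightly, or the deadline is tight, no efficient method can
guarantee essentially more than the best single peer does, under standard complexity
assumptions. A fixed margin between value and cost removes this obstruction up to a
logarithmic factor.

% ==================================================================== references
\begin{thebibliography}{99}

\bibitem[Amanatidis et~al.(2025)]{amanatidis2025}
G.~Amanatidis, B.~Berger, T.~Ezra, M.~Feldman, F.~Fusco, R.~Reiffenh\"auser, and
A.~Tsikiridis. Pandora's box problem with time constraints.
\emph{Artificial Intelligence}, 349:104426, 2025.

\bibitem[Anagnostopoulos(2026)]{anagnostopoulos2026}
C.~Anagnostopoulos. PROSE: A theory of optimal stopping with perishable evidence for
peer selection in intermittently connected decentralised learning.
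arXiv:2609.23845, 2026.

\bibitem[Bar-Noy et~al.(2001)]{barnoy2001}
A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor, and B.~Schieber. A unified approach to
approximating resource allocation and scheduling. \emph{Journal of the ACM}, 48(5),
2001.

\bibitem[Bowers et~al.(2025)]{bowers2025}
R.~Bowers, E.~Lindgren, and B.~Waggoner. Combinatorial Markov search.
arXiv:2502.08976, 2025.

\bibitem[Brown and Uru(2024)]{brown2024}
D.~B. Brown and C.~Uru. Sequential search with acquisition uncertainty.
\emph{Management Science}, 2024.

\bibitem[Chawla et~al.(2025)]{chawla2025}
S.~Chawla, D.~Christou, and T.~Dang. Commitment gap via correlation gap.
arXiv:2508.20246, 2025.

\bibitem[Cygan et~al.(2013)]{cygan2013}
M.~Cygan, M.~Englert, A.~Gupta, M.~Mucha, and P.~Sankowski. Catch them if you can:
How to serve impatient users. In \emph{ITCS}, 2013.

\bibitem[Dean et~al.(2008)]{dean2008}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak. Approximating the stochastic knapsack
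problem: The benefit of adaptivity. \emph{Mathematics of Operations Research}, 33(4),
2008.

\bibitem[Dumitriu et~al.(2003)]{dumitriu2003}
I.~Dumitriu, P.~Tetali, and P.~Winkler. On playing golf with two balls.
\emph{SIAM Journal on Discrete Mathematics}, 16(4), 2003.

\bibitem[Gittins(1979)]{gittins1979}
J.~C. Gittins. Bandit processes and dynamic allocation indices.
\emph{Journal of the Royal Statistical Society B}, 41(2), 1979.

\bibitem[Guha and Munagala(2007)]{guha2007}
S.~Guha and K.~Munagala. Approximation algorithms for budgeted learning problems.
In \emph{STOC}, 2007.

\bibitem[Gupta et~al.(2011)]{gupta2011}
A.~Gupta, R.~Krishnaswamy, M.~Molinaro, and R.~Ravi. Approximation algorithms for
correlated knapsacks and non-martingale bandits. In \emph{FOCS}, 2011.

\bibitem[H{\aa}stad(1999)]{hastad1999}
J.~H{\aa}stad. Clique is hard to approximate within $n^{1-\varepsilon}$.
\emph{Acta Mathematica}, 182, 1999.

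\bibitem[Hong et~al.(2023)]{hong2023}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: Breaking
the uniform global attractor assumption. In \emph{NeurIPS}, 2023.

\bibitem[Kishore B(2026)]{kishore2026}
N.~Kishore B. Pandora's box with disappearing boxes: An unconditional half and its
limits. arXiv:2612.07197, 2026.

\bibitem[Ma(2018)]{ma2018}
W.~Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits
approximation algorithms. \emph{Mathematics of Operations Research}, 43(3), 2018.

\bibitem[Ma et~al.(2020)]{ma2020}
Y.~Ma, P.~Rusmevichientong, M.~Sumida, and H.~Topaloglu. An approximation algorithm
for network revenue management under nonstationary arrivals.
\emph{Operations Research}, 68(3), 2020.

\bibitem[Qin et~al.(2026)]{qin2026}
S.~Qin, C.~Zhang, Y.~Zhang, and Z.~Zhu. A $1/2$-approximation for Pandora's problem
with deadlines. arXiv:2610.13775, 2026.

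\bibitem[Weitzman(1979)]{weitzman1979}
M.~L. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3),
1979.

\bibitem[Whittle(1988)]{whittle1988}
P.~Whittle. Restless bandits: Activity allocation in a changing world.
\emph{Journal of Applied Probability}, 25A, 1988.

\bibitem[Zuckerman(2007)]{zuckerman2007}
D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and
Chromatic Number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\end{document}
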